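# Beyond the Greedy Prior: Sharp Limits on Optimizing the Noise of SGLD in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (NeurIPS 2021) seek the prior and noise covariance that jointly minimize a reversed-KL generalization bound for Stochastic Gradient Langevin Dynamics (SGLD) under a trace constraint. Choosing the prior greedily, they obtain the square root of the gradient covariance. We remove the greedy step and determine the joint optimum, up to constants, for least squares over long horizons. With noiseless labels, the optimum is attained by isotropic noise plus one radial spike. It is dimension-free, and it beats the square-root rule by a factor as large as $\sqrt{d/\eta}$, where $d$ is the dimension and $\eta$ the step size. With noisy labels and a well-conditioned design, there are three regimes, and the square-root rule is optimal in only one. Our lower bounds cover every prior and every state-dependent Gaussian noise.

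## 1 Introduction

Information-theoretical bounds control generalization by how much a training trajectory reveals about the sample [2, 3, 4]. For SGLD, this depends on the injected noise, so the bounds can be used to design that noise.

Wang et al. [1] formulate this design as a problem they call **(P1)**: minimize a leave-one-out bound over the prior and over state-dependent noise covariances of prescribed trace. They approximate the optimal prior by a greedy one. For that prior, they prove that the best covariance is proportional to the square root of the population gradient covariance. We call this the *square-root rule*.

The greedy step ignores one effect. Noise moves the iterate, and so it changes the gradients that later noise must hide. This raises the question:

> *How far below the square-root rule does the joint optimum lie?*

We answer it for linear regression with Hessian $H$, sample size $N$ and horizon $T$. Our contributions are the following.

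1. For noiseless labels and every nondegenerate design, the optimum has order $\eta\sqrt{T\,\mathbb E\|x\|^4}/N$. With Gaussian fourth moments this is $\eta\sqrt T\operatorname{tr}(H)/N$. The square-root rule gives at least order $\sqrt{\eta T}\operatorname{tr}(H^{1/2})/N$.
2. For well-conditioned designs, we find the optimum for every label noise level and every noise budget.
3. For these designs we find a sharp threshold. A noise that keeps at most a fraction $\theta<1/2$ of its variance in each direction gains at most a constant factor. With noiseless labels, any $\theta>1/2$ allows the full gain.

### 1.1 Related Works

**Information-theoretical bounds.** The bound of [1] reverses the divergence in that of Negrea et al. [4]. Wang and Mao [5] optimize priors one step at a time for a Gaussian model of SGD. Other works choose a *virtual* noise [6, 7], which does not move the actual iterate. The minimum of a reversed divergence over priors is the umlaut information of Girardi et al. [8]. Our Lemma 1 is a Gaussian path version of their formula and of the one-step calculation in [1].

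**Optimal noise.** The trace of the square root of a covariance also governs a single private release of a mean [9, 10]. There the noise does not affect any later query. Biccari and Song [11] treat open-loop privacy noise schedules as a control problem. We know of no earlier matching bounds for (P1) when the gradient covariance varies with the state.

**Stabilization by noise.** It is classical that multiplicative noise can stabilize a point [12], and Chen et al. [13] study this effect for SGD. Comparing the trace with twice one directional variance is a known criterion for recurrence or transience of random walks [14, 15]. We borrow these mechanisms and their Lyapunov-function methods.

## 2 Preliminaries

**Linear regression.** Let $d\ge2$ and $y=x^\top w^*+\zeta$. Here $\|x\|\le1$, and $\zeta$ is uniform on $\{\pm\sigma\}$ and independent of $x$. Assume $H=\mathbb E xx^\top\succ0$, and put $h=\lambda_{\min}(H)$. Write $u=w-w^*$ and $\hat u=u/\|u\|$. The gradient of the loss $\frac12(x^\top w-y)^2$ has population covariance
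$$\Sigma^{\rm pop}_u=\operatorname{Cov}(xx^\top u)+\sigma^2H .$$

**SGLD.** We use full batches, as in the experiments of [1]:
$$W_{t+1}=W_t-\eta\nabla\mathcal R_S(W_t)+\mathcal N(0,\Sigma_t(W_t)),\qquad W_0\sim\mathcal N(w_0,\sigma_0^2I),\quad\sigma_0>0 .$$
As in (P1), the functions $\Sigma_t\succ0$ may depend on the population but not on the sample $S$. The square-root rule is $\Sigma_t\propto(\Sigma_u^{\rm pop})^{1/2}$.

**Generalization bound.** Split $S$ into $N-1$ examples $S_J$ and one example $z$. Let $Q^S$ be the law of $(W_0,\dots,W_T)$. A prior is a path law $P^{S_J}$. The objective of [1] is
$$\operatorname{Gen}_T(P,\Sigma)=\mathbb E_{S_J}\sqrt{\tfrac12\,\mathbb E_z\operatorname{KL}(P^{S_J}\Vert Q^S)} .$$
Up to an absolute constant, it bounds the generalization error for every $[0,1]$-valued evaluation loss. We put $\operatorname{Gen}_T(\Sigma)=\inf_P\operatorname{Gen}_T(P,\Sigma)$.

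**Notations.** Set
$$\gamma=\eta h,\qquad D=\mathbb E\|u_0\|^2,\qquad s_t=\operatorname{tr}\Sigma_t,\qquad \langle X\rangle=\frac1T\sum_{t<T}X_t,\qquad G=\frac{\sqrt{\eta T}\,\operatorname{tr}(H^{1/2})}{N}.$$
The constants $C$, $\eta_0$ and those hidden in $\lesssim$ depend only on the parameters $\kappa$ and $\theta$ introduced below. Since bounds above one are vacuous, we write $X\simeq Y$ for $\min\{1,Y\}\lesssim X\lesssim Y$.

**Standing conditions.** Throughout, $\eta\le\eta_0$, $N\ge Ch^{-1}\log(1/\gamma)$ and $T\ge T_0$. The time $T_0$ may depend on the population, the initialization, $\eta$, $\theta$ and the budget $c$ below. It does not depend on $N$, $P$ or $\Sigma$. For large $N$, the results therefore cover a long range of horizons on which the bounds are nonvacuous.

## 3 Formulate the Problem: Noise Budget and Arbitrary Priors

Problem (P1) fixes $\operatorname{tr}\Sigma_t(w)=c_t(w)$ for an arbitrary positive function $c_t$. The choice of $c_t$ is left open in [1]. We optimize it as well, below a cap $c$. Corollary 1 transfers the results back to the equality constraint.

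**Problem 1.** Determine $\operatorname{OPT}_T=\inf\{\operatorname{Gen}_T(\Sigma):\operatorname{tr}\Sigma_t(w)\le c\text{ for all }t,w\}$.

We first eliminate the prior. Given $S_J$, define
$$\hat H=\frac1N\Big(H+\sum_{j\in J}x_jx_j^\top\Big),\qquad b=\frac1N\sum_{j\in J}\zeta_jx_j,\qquad\mu=\lambda_{\min}(\hat H).$$
Let $\bar Q$, with expectation $\bar{\mathbb E}$, be the law of the *reference chain*
$$u_{t+1}=m(u_t)+\xi_t,\qquad m(u)=u-\eta(\hat Hu-b),\qquad\xi_t\sim\mathcal N(0,\Sigma_t).$$
The *cost* of a path is
$$K=\frac{\eta^2}{2N^2}\sum_{t<T}\operatorname{tr}\big(\Sigma_t^{-1}\Sigma^{\rm pop}_{u_t}\big).$$

**Lemma 1.** *For every $P$, we have $\mathbb E_z\operatorname{KL}(P\Vert Q^S)=\operatorname{KL}(P\Vert\bar Q)+\mathbb E_PK$. Consequently:*

*(a) $\operatorname{Gen}_T(\Sigma)^2\le\frac12\mathbb E_{S_J}\bar{\mathbb E}K$.*

*(b) If $\bar Q(K\ge k)\ge\frac12$ with probability at least $\frac12$ over $S_J$, then $\operatorname{Gen}_T(\Sigma)^2\ge\min\{1,k\}/32$.*

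The proof is in Appendix A. The square-root rule minimizes each summand of $K$ at the current state. Problem 1 also asks which states the noise should produce.

## 4 Obtain the Optimal Noise Covariance without the Greedy Prior

The following condition excludes degenerate designs such as the scalar $x=\pm1$, whose noiseless gradients are deterministic. It places no restriction on the spectrum of $H$.

**Assumption 1.** For all $u$, $\operatorname{Cov}(xx^\top u)\succeq\kappa^{-1}\mathbb E[(x^\top u)^2xx^\top]$.

**Theorem 1.** *Under Assumption 1 with $\sigma=0$,*
$$\operatorname{OPT}_T\simeq\frac{\eta\sqrt{T\,\mathbb E\|x\|^4}}{N}.$$
*For each $\theta\in(\frac12,1)$ and a small constant $\alpha=\alpha(\theta)$, the upper bound is attained by*
$$\Sigma(w)=\min\{\alpha\|u\|^2,c\}\Big(\theta\,\hat u\hat u^\top+\frac{1-\theta}{d-1}(I-\hat u\hat u^\top)\Big).\tag{1}$$
*The lower bound holds for every $\sigma\ge0$, as soon as $T\ge\frac14\log_2(c/\sigma_0^2)$.*

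The value of (1) at $u=0$ is immaterial. This noise does not depend on the law of $x$. It does use $w^*$, but $w^*$ is the unique minimizer of $\operatorname{tr}\Sigma^{\rm pop}$. It is thus determined by the same population function that defines the square-root rule.

For a comparison, let $H$ be diagonal with $\operatorname{tr}H\le\frac13$. Let the coordinates of $H^{-1/2}x$ be independent, equal to $0$ with probability $\frac23$ and to each of $\pm\sqrt3$ with probability $\frac16$. The moments up to order four are Gaussian, so
$$\operatorname{Cov}(xx^\top u)=(u^\top Hu)H+Huu^\top H,\qquad\mathbb E\|x\|^4=(\operatorname{tr}H)^2+2\operatorname{tr}(H^2).\tag{2}$$
Assumption 1 holds with $\kappa=2$.

**Proposition 1.** *For this design with $\sigma=0$, every noise with $\operatorname{tr}\Sigma_t\equiv c$ has $\operatorname{Gen}_T(\Sigma)\gtrsim\min\{1,G\}$. This includes the square-root rule with budget $c$.*

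When $G\le1$, the optimum is therefore smaller by a factor of order at least
$$\frac{\operatorname{tr}(H^{1/2})}{\sqrt\eta\,\operatorname{tr}H}.$$
This equals $\sqrt{3d/\eta}$ for $H=I/(3d)$. For eigenvalues proportional to $j^{-a}$ with $1<a<2$, it grows like $d^{1-a/2}/\sqrt\eta$.

We outline the proof of Theorem 1 and give the details in Appendix B. Variance that hides a residual at one step creates a residual of comparable size at the next. The product of the costs therefore telescopes, which gives the lower bound.

The upper bound rests on two lemmas about the noise (1) with $\sigma=0$. The first says that the spike pulls the chain to $w^*$, although the noise has mean zero.

**Lemma 2.** $\displaystyle U:=\sum_{t<T}\bar{\mathbb E}\|u_t\|^2\lesssim\frac{c}{(\eta\mu)^2}+\frac D{\eta\mu}$.

The second says that the direction of the error stays spread out, even if $\hat H$ is ill-conditioned.

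**Lemma 3.** *For $0\preceq M\preceq I$,* $\displaystyle\sum_{t<T}\bar{\mathbb E}\,\hat u_t^\top M\hat u_t\lesssim\frac{T\operatorname{tr}M}d+1+\frac Uc$.

## 5 Extension: Optimal Noise Covariance with Noisy Labels

**Assumption 2.** $H\preceq\kappa hI$, and $\kappa^{-1}h^2\|u\|^2I\preceq\operatorname{Cov}(xx^\top u)\preceq\kappa h^2\|u\|^2I$ for all $u$.

This holds for (2) when $H$ has bounded condition number. It implies Assumption 1 with constant $1+\kappa^3$.

Spending the full budget creates an excess risk of order $c/\eta$. The ratio of the label variance to this quantity is
$$\rho=\eta\sigma^2/c .$$

**Theorem 2.** *Under Assumption 2,*
$$\operatorname{OPT}_T\simeq G\,\big(\rho^{1/2}+\rho^{1/8}+\gamma^{1/2}\big).$$

Call a noise *$\theta$-diffuse* if $\|\Sigma_t(w)\|_{\rm op}\le\theta\operatorname{tr}\Sigma_t(w)$ for all $t$ and $w$.

**Theorem 3.** *Under Assumption 2, every $\theta$-diffuse noise with $\theta<\frac12$ and trace at most $c$ satisfies*
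$$\operatorname{Gen}_T(\Sigma)\gtrsim\min\{1,G\sqrt{1+\rho}\}.$$
*If $d\ge3\kappa$, this covers the square-root rule with any budget function $c_t(w)\le c$. With constant budget $c$, that rule attains $\operatorname{Gen}_T\lesssim G\sqrt{1+\rho}$.*

For $d\ge3\kappa$, and while the bounds are nonvacuous, the orders are as follows.

| Regime | Square-root rule | Joint optimum | Largest possible gain |
|---|---|---|---|
| $\rho\ge1$ | $G\rho^{1/2}$ | $G\rho^{1/2}$ | constant |
| $\gamma^4\le\rho\le1$ | $G$ | $G\rho^{1/8}$ | $\rho^{-1/8}$ |
| $\rho\le\gamma^4$ | $G$ | $G\gamma^{1/2}$ | $\gamma^{-1/2}$ |

By Theorem 3, no annealing or state-dependent rescaling of the square-root rule closes the gap. The threshold $\frac12$ is sharp, because (1) is $\theta$-diffuse. Both theorems are proved in Appendix C.

**Corollary 1.** *The gaps persist under the equality constraint of (P1).*

*(a) Under Assumption 2 with $d\ge3\kappa$ and $\rho\le1$, there is a budget function for which (P1) has value $\simeq G(\rho^{1/8}+\gamma^{1/2})$. With the same budget, the square-root rule gives $\gtrsim\min\{1,G\}$.*

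*(b) Append one identically zero feature and fix the constant budget $c$. Then the value of (P1) obeys Theorems 1 and 2, and the value of the square-root rule is unchanged.*

Theorem 2 of [1] concerns the greedy prior and is not contradicted. Corollary 1 shows that its conclusion does not extend to joint optimization within any constant factor.

## 6 Conclusion and Future Direction

For well-conditioned least squares, the square-root rule is optimal when label noise dominates the injected noise. As the labels become cleaner, it loses an unbounded factor, and a single radial spike recovers all of that loss.

These results concern the value of the bound in [1] over long horizons. They make no claim about the test error of the last iterate, and our noises use population information, as the square-root rule does. The critical fraction $\theta=\frac12$ remains open, as does label noise with ill-conditioned designs.

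# Supplementary Materials

## A Preliminaries

**Proof of Lemma 1.** The step mean under $Q^S$ is $m(u)+\delta_z(u)$, where $\delta_z$ has mean zero and covariance $\eta^2\Sigma^{\rm pop}_u/N^2$. Thus
$$\log\frac{dQ^S}{d\bar Q}=\sum_{t<T}\Big[\delta_z^\top\Sigma_t^{-1}(u_{t+1}-m(u_t))-\tfrac12\delta_z^\top\Sigma_t^{-1}\delta_z\Big].$$
For a fixed path, the average over $z$ is $-K$. This gives the identity. Exchanging the integrals is valid because the negative part of a KL integrand has integral at most $1/e$.

For (a), take $P=\bar Q$ and use Jensen's inequality. For (b), the Gibbs variational principle gives
$$\operatorname{KL}(P\Vert\bar Q)+\mathbb E_PK\ge-\log\bar{\mathbb E}e^{-K}\ge\bar{\mathbb E}(1-e^{-K})\ge\tfrac14\min\{1,k\}.\qquad\blacksquare$$

**Concentration.** We always have $(h/N)I\preceq\hat H\preceq I$ and $\|b\|\le\sigma$. Let
$$\mathcal E=\{H/2\preceq\hat H\preceq2H,\ \ \|b\|\le\sigma\sqrt h/2\}.$$
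We use two published inequalities.

- A sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with total mean $NI$, has spectrum in $[N/2,2N]$ except with probability $2de^{-N/(8R)}$ [16].
- A sum of at most $N$ independent centered vectors of norm at most $\sigma$ has norm above $Nr$ with probability at most $2e^{-Nr^2/(2\sigma^2)}$ [17].

Apply the first to $NH^{-1/2}\hat HH^{-1/2}$ with $R=1/h$, and the second to $Nb$. Since $d\le1/h\le1/\gamma$, the condition on $N$ gives
$$\mathbb P(\mathcal E^c)\le4de^{-Nh/8}\le\gamma/N^3.\tag{3}$$

**Energy.** By convexity, $\|m(u)\|^2\le(1-\eta\mu)\|u\|^2+\eta\|b\|^2/\mu$. Adding the noise and summing over $t$ gives
$$\bar{\mathbb E}\langle\|u\|^2\rangle\le\frac{\|b\|^2}{\mu^2}+\frac{D/T+\bar{\mathbb E}\langle s\rangle}{\eta\mu}.\tag{4}$$

Below, $\Delta V$ denotes the conditional expected one-step increment of $V$ under $\bar Q$. A centered Gaussian $\xi$ with covariance trace $s$ satisfies $\mathbb E\|\xi\|^4\le3s^2$ and $\mathbb E\|\xi\|^6\le15s^3$.

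## B Supplementary Materials of Section 4

### B.1 Lower bound of Theorem 1

Let $\nu$ be the law of $e=x/\|x\|$ after reweighting by $\|x\|^4/\mathbb E\|x\|^4$. Assumption 1 and the inequality $e^\top\Sigma^{-1}e\ge1/(e^\top\Sigma e)$ give
$$K\ge\frac{\eta^2T\,\mathbb E\|x\|^4}{2\kappa N^2}A,\qquad A=\Big\langle\mathbb E_\nu\frac{(e^\top u)^2}{e^\top\Sigma e}\Big\rangle .$$
For fixed $e$, put $Z_0=e^\top u_0/\sigma_0$ and $Z_t=e^\top u_t/\sqrt{e^\top\Sigma_{t-1}e}$. Then
$$\Pi_e:=\prod_{t<T}\frac{(e^\top u_t)^2}{e^\top\Sigma_te}=\frac{\sigma_0^2}{e^\top\Sigma_{T-1}e}\prod_{t<T}Z_t^2\ \ge\ \frac{\sigma_0^2}c\prod_{t<T}Z_t^2 .$$
Given the past, $Z_t$ is Gaussian with variance one. The conditional mean of $|Z_t|^{-1/2}$ is largest when $Z_t$ is centered, where it equals $2^{-1/4}\Gamma(\frac14)/\sqrt\pi<2$. Two applications of Jensen's inequality now give
$$\bar{\mathbb E}A^{-T/4}\le\bar{\mathbb E}\exp\big(-\tfrac14\mathbb E_\nu\log\Pi_e\big)\le\mathbb E_\nu\bar{\mathbb E}\,\Pi_e^{-1/4}\le(c/\sigma_0^2)^{1/4}2^T\le4^T .$$
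By Markov's inequality, $\bar Q(A\le8^{-4})\le2^{-T}$. Lemma 1(b) finishes the proof. $\blacksquare$

### B.2 Proof of Lemma 2

Let $q=\frac12-\frac1{4\theta}$, so that $2(1-q)\theta=\theta+\frac12$. Since $\|m-u\|\le\eta\|u\|$, we have
$$m^\top\Sigma m\ge\theta(1-\eta^2)s\|m\|^2,\qquad\tau:=s/\|m\|^2\le4\alpha\le1 .$$
Write $\|m+\xi\|^2=\|m\|^2(1+Y)$. Gaussian moments give
$$\mathbb EY=\tau,\qquad\mathbb EY^2\ge4\theta(1-\eta^2)\tau,\qquad0\le\mathbb EY^3\le36\tau^2+15\tau^3.$$
The function $(1+Y)^q$ lies below its cubic Taylor polynomial on $[-1,\infty)$. Hence
$$\mathbb E(1+Y)^q\le1+q\tau\big[1-(\theta+\tfrac12)(1-\eta^2)+17\tau\big]\le1-\delta\tau$$
for some $\delta=\delta(\theta)>0$, once $\alpha$ and $\eta_0$ are small. As $\|m\|\le\|u\|$, this yields $\Delta\|u\|^{2q}\le-\delta s\|u\|^{2q-2}$. Therefore
$$\sum_t\bar{\mathbb E}\,s_t\|u_t\|^{2q-2}\le D^q/\delta .$$

Put $R=2c/(\eta\mu)$ and $L=\sum_{t<T}\bar{\mathbb E}s_t$. Splitting on whether $\|u\|^2\le R$ gives
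$$s\le R^{1-q}s\|u\|^{2q-2}+c\|u\|^2/R.$$
By (4), $\eta\mu U\le D+L$. So $L\le R^{1-q}D^q/\delta+(D+L)/2$, and hence $L\lesssim R+D$. Substituting into $\eta\mu U\le D+L$ proves the lemma. $\blacksquare$

### B.3 Proof of Lemma 3

Call a step *capped* if $\alpha\|u_t\|^2>c$. The expected number of capped steps is at most $U/c$.

Put $\beta=\alpha(1-\theta)d/(d-1)$, which lies in $(\alpha(1-\theta),\alpha)$. At an uncapped step,
$$u_{t+1}=\|u_t\|\big(B\hat u_t+\sqrt{\beta/d}\,Z'\big),\qquad B=(1+\sqrt{\alpha-\beta}\,Z)I-\eta\hat H,$$
where $Z\sim\mathcal N(0,1)$ and $Z'\sim\mathcal N(0,I)$ are independent. Condition on the past and on $Z$, and set $y=B\hat u_t$. Rotational symmetry about $y$ gives
$$\mathbb E\,\hat u_{t+1}\hat u_{t+1}^\top\preceq\lambda\,\hat y\hat y^\top+\tfrac2dI,\qquad\lambda=\mathbb E(\hat y^\top\hat u_{t+1})^2 .$$

Let $\chi=(1+\chi^2_{d-1})/d$. Then $\mathbb E\chi^{-1}\le4$: it is at most $d$ always, and at most $d/(d-3)$ for $d\ge4$. Let $\varsigma$ be the smallest singular value of $B$. Jensen's inequality in the squared component along $y$ gives
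$$\lambda\le\mathbb E_\chi\frac{\|y\|^2+\beta/d}{\|y\|^2+\beta\chi}\le\psi\|y\|^2+\frac4d,\qquad\psi=\mathbb E_\chi\frac1{\varsigma^2+\beta\chi}.$$
Define the positive linear map $\mathcal T(X)=\mathbb E_Z[\psi BXB]$. The matrices $X_t=\bar{\mathbb E}\hat u_t\hat u_t^\top$ satisfy
$$X_{t+1}\preceq\mathcal T(X_t)+\tfrac6dI+E_t,\tag{5}$$
where $E_t\succeq0$ has trace equal to the probability that step $t$ is capped.

We have $\|B\|_{\rm op}\le\varsigma+\eta$ and $\mathbb E\varsigma^2\le2$. Jensen's inequality also gives $\mathbb E\frac{\beta\chi}{\varsigma^2+\beta\chi}\ge(1+8/\beta)^{-1}\ge\beta/9$. So, for small $\eta_0$,
$$\mathbb E\,\psi\|B\|_{\rm op}^2\le\mathbb E\frac{(\varsigma+\eta)^2}{\varsigma^2+\beta\chi}\le1-\frac\beta9+\frac{2\eta}{\sqrt\beta}+\frac{4\eta^2}\beta\le1-\frac\beta{10}.$$
Thus $\mathcal T(I)\preceq(1-\beta/10)I$, and $\mathcal T$ contracts the trace of positive semidefinite matrices by the same factor. Iterating (5) gives $X_t\preceq\frac{60}{\beta d}I+Y_t$, where $Y_t\succeq0$ and
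$$\sum_{t<T}\operatorname{tr}Y_t\le\frac{10}\beta\Big(1+\frac Uc\Big).$$
Taking the trace against $M$ proves the lemma. $\blacksquare$

### B.4 Upper bound of Theorem 1

Take $M=\mathbb E[\|x\|^2xx^\top]\preceq I$. Then $\operatorname{tr}M=\mathbb E\|x\|^4$ and $\operatorname{tr}\Sigma^{\rm pop}_u\le u^\top Mu$. Since $\Sigma\succeq(1-\theta)sI/d$,
$$\operatorname{tr}(\Sigma^{-1}\Sigma^{\rm pop}_u)\lesssim d\,\hat u^\top M\hat u+d\|u\|^2/c .$$
Lemma 3 then gives
$$\bar{\mathbb E}K\lesssim\frac{\eta^2}{N^2}\big(T\,\mathbb E\|x\|^4+d+dU/c\big).$$
By (3), $\mathbb E\mu^{-2}\le5/h^2$. Lemma 2 therefore gives $\mathbb EU\lesssim c/\gamma^2+D/\gamma$. For $T\ge T_0$ the first term dominates, and Lemma 1(a) applies. $\blacksquare$

### B.5 Proof of Proposition 1

On $\mathcal E$, we have $\Delta\|u\|^2\ge c-4\eta\,u^\top Hu$ and $\sup_t\bar{\mathbb E}\|u_t\|^2\le D+2c/\gamma$. The martingale part of $\|u_t\|^2$ has increments $2m^\top\xi+\|\xi\|^2-c$, so its variance is $O(T)$. For $T\ge T_0$, Markov's inequality gives $\langle u^\top Hu\rangle\ge c/(8\eta)$ with probability at least $\frac12$.

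By (2) and Cauchy–Schwarz,
$$\operatorname{tr}(\Sigma^{-1}\Sigma_u^{\rm pop})\ge(u^\top Hu)\,(\operatorname{tr}H^{1/2})^2/c.$$
Hence $K\ge G^2/16$ with probability at least $\frac12$, and Lemma 1(b) applies. $\blacksquare$

## C Supplementary Materials of Section 5

Rescale the parameters and labels so that $c=\gamma$. This preserves $\rho$ and all divergences. Put $\epsilon=\sigma/\sqrt h=\sqrt\rho$. Assumption 2 gives
$$\kappa^{-1}h^2(\epsilon^2+\|u\|^2)I\preceq\Sigma_u^{\rm pop}\preceq\kappa h^2(\epsilon^2+\|u\|^2)I,\qquad G^2\asymp\gamma d^2T/N^2.\tag{6}$$

For the lower bounds, work on $\mathcal E$ and set
$$\tilde u=u-\hat H^{-1}b,\qquad r=\|\tilde u\|,\qquad j=(\epsilon+r)^2/s .$$
The step mean of $\tilde u$ is $\tilde m=(I-\eta\hat H)\tilde u$. It satisfies $\|\tilde m\|\le r$ and $\|\tilde m-\tilde u\|\le2\kappa\gamma r$. Moreover $\|\hat H^{-1}b\|\le\epsilon$, so $\bar{\mathbb E}r_T^2\le2D+2\epsilon^2+\gamma T$. Using (6) and $\operatorname{tr}\Sigma^{-1}\ge d^2/s$, we obtain
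$$K\gtrsim G^2\gamma\langle j\rangle\ge G^2\rho .\tag{7}$$

### C.1 Lower bound of Theorem 2

Inequality (7) and Lemma 1(b) give the term $\rho^{1/2}$. Theorem 1 gives the term $\gamma^{1/2}$, because $\mathbb E\|x\|^4\ge d^2h^2$. For the remaining term, we may assume that $\sqrt\epsilon/\gamma$ exceeds a large constant.

For $a>0$, define $V_a(x)=\|x\|-a\log(1+\|x\|/a)$. It is nonnegative and $1$-Lipschitz, and $\nabla^2V_a(x)\succeq a(a+\|x\|)^{-2}I$. The Paley–Zygmund inequality gives $\mathbb P(\|\xi\|^2\ge s/2)\ge\frac1{12}$. Hence
$$\mathbb EV_a(\tilde m+\xi)-V_a(\tilde m)\ge\frac a2\,\mathbb E\frac{\|\xi\|^2}{(a+r+\|\xi\|)^2}\ge\frac1{96}\cdot\frac{as}{(a+r)^2+s}.$$
For $V=V_\epsilon+V_1$, it follows that
$$\Delta V\ge\frac{\epsilon}{96(1+j)}+\frac s{192(1+r)^2}-4\kappa\gamma r\ \ge\ \frac\epsilon{96(1+j)}-C\gamma^2j .$$
For $r\le1$, the last step follows from the AM–GM inequality and $j\ge r^2/s$. For $r>1$, it follows from $s\le\gamma$, which gives $\gamma^2j\ge\gamma r$.

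Both $V(\tilde u_T)$ and the martingale part of $V(\tilde u_t)$ have $L^1$ norm $O(\sqrt T)$, since $V$ is Lipschitz. For $T\ge T_0$, we therefore have $\langle\Delta V\rangle\le\gamma^2$ with probability at least $\frac12$. On that event, Jensen's inequality gives
$$\epsilon\lesssim\gamma^2(1+\langle j\rangle)^2 .$$
Thus $\gamma\langle j\rangle\gtrsim\sqrt\epsilon=\rho^{1/4}$. Now apply (7) and Lemma 1(b). $\blacksquare$

### C.2 Proof of Theorem 3

Let $V(x)=\log(\delta+\|x\|^2)$. For a $\theta$-diffuse $\Sigma$,
$$\tfrac12\operatorname{tr}(\Sigma\nabla^2V(x))\ge\frac{(1-2\theta)s}{\delta+\|x\|^2}.$$
Gaussian interpolation along $\tilde m+\sqrt t\,\xi$, followed by Jensen's inequality, gives
$$\mathbb EV(\tilde m+\xi)-V(\tilde m)\ge(1-2\theta)\int_0^1\frac{s\,dt}{\delta+\|\tilde m\|^2+ts}.$$
Letting $\delta\downarrow0$ yields
$$\Delta\log r^2\ge\frac{1-2\theta}{1+j}-C\gamma .$$
We have $\bar{\mathbb E}\log r_0^2\ge\log\sigma_0^2-C$ and $\bar{\mathbb E}\log r_T^2\le\log(2D+2\epsilon^2+\gamma T)$. So $\bar{\mathbb E}\langle(1+j)^{-1}\rangle\lesssim\gamma$ for $T\ge T_0$. For small $\eta_0$, Markov's and Jensen's inequalities give $\gamma\langle j\rangle\gtrsim1$ with probability at least $\frac12$. The lower bound follows from (7) and Lemma 1(b).

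By (6), the square-root rule is $(\kappa/d)$-diffuse. With budget $c$, it has $K\lesssim G^2\langle\rho+\|u\|^2\rangle$. By (4), $\bar{\mathbb E}\langle\|u\|^2\rangle\lesssim1+\rho$ on $\mathcal E$. Off $\mathcal E$, (4) gives the bound $CN^3(1+\rho)$. So by (3), every noise of trace at most $c$ satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal E^c}\,\bar{\mathbb E}\langle1+\rho+\|u\|^2\rangle\big]\lesssim\gamma(1+\rho).\tag{8}$$
Lemma 1(a) gives the upper bound. $\blacksquare$

### C.3 Upper bound of Theorem 2

For $\rho>1$, use the square-root rule, whose upper bound in C.2 holds for every $d$. For $\rho\le1$, define
$$r_0=\max\{\epsilon,\gamma^2\}\le1,\qquad f=\sqrt{r_0^2+\|u\|^2},\qquad g=(r_0/f)^{1/4}+f,\qquad\omega=\min\{1,\sqrt f\}.$$
For a small constant $\alpha\le\frac12$, use the noise
$$\Sigma=\frac pdI+v\,\hat u\hat u^\top,\qquad p=\alpha^2\gamma\omega^3,\qquad v=\frac p{\alpha g}\mathbf 1\{f\le1\}.\tag{9}$$
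Its trace satisfies $s=p+v\le\gamma\omega\le c$. By (6),
$$K\lesssim G^2\langle\gamma f^2/p\rangle\lesssim G^2\langle\omega+f^2\rangle.\tag{10}$$

**A Lyapunov function.** Let $F(u)=\phi(f)$, where $\phi(f)=f+r_0^{1/4}f^{3/4}+\log(1+f)$. For $f\ge r_0$, we have $1\le\phi'\le3$, $\phi''\le0$, and $|\phi^{(k)}|\le Cf^{1-k}$ for $1\le k\le4$. The chain rule gives $\|\nabla^kF\|\le Cf^{1-k}$ and $\nabla^2F\preceq3I/f$. For $f\le1$, we also have $\phi''\le-3g/(16f)$. Hence in that range
$$\hat u^\top\nabla^2F\,\hat u=\phi''\Big(1-\frac{r_0^2}{f^2}\Big)+\phi'\frac{r_0^2}{f^3}\le-\frac{3g}{16f}+C\frac{r_0^2}{f^3}.\tag{11}$$

The cubic Taylor polynomial at $u$ approximates $F(u+y)$ within $C\|y\|^4/f^3$, for every $y$. For $\|y\|\le f/2$, this is Taylor's theorem. For larger $y$, bound each term separately and use that $F$ is $3$-Lipschitz.

On $\mathcal E$, we have $\|m-u\|\le C\gamma f$ and $\nabla F^\top(m-u)\le-\gamma f/2+2\gamma r_0$. Take $y=m-u+\xi$ and average over $\xi$. All terms other than this drift and $\frac12\operatorname{tr}(\Sigma\nabla^2F)$ sum to $O(\gamma^2f+s^2/f^3)$. For small $\eta_0$, therefore,
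$$\Delta F\le-\frac{\gamma f}4+2\gamma r_0+\frac12\operatorname{tr}(\Sigma\nabla^2F)+C\frac{s^2}{f^3},\tag{12}$$
with $C$ independent of $\alpha$.

**The case $f\le1$.** Here $g\le2$ and $\gamma/\sqrt f\le\sqrt{r_0/f}\le g^2$. So $p\le v\le\alpha gf^2$, and hence $s^2/f^3\le4p/f$. Also
$$vr_0^2/f^3\le\gamma r_0^{7/4}f^{-5/4}\le\gamma\sqrt{r_0}.$$
By (11) and (12), for small $\alpha$,
$$\Delta F\le\Big(C-\frac3{32\alpha}\Big)\frac pf+C\gamma\sqrt{r_0}\le-\alpha^2\gamma\omega+C\gamma\sqrt{r_0}.$$

**The case $f>1$.** The last two terms of (12) total at most $C\alpha^2\gamma\le\gamma/8$. So the same final inequality holds.

**Conclusion.** Since $F\ge0$, summing over $t$ gives $\bar{\mathbb E}\langle\omega\rangle\lesssim\sqrt{r_0}$ for $T\ge T_0$. Then (4) and $s\le\gamma\omega$ give $\bar{\mathbb E}\langle f^2\rangle\lesssim\sqrt{r_0}$ on $\mathcal E$. Together with (8) and (10), this yields
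$$\mathbb E\bar{\mathbb E}K\lesssim G^2\sqrt{r_0}=G^2\max\{\rho^{1/4},\gamma\}.$$
Lemma 1(a) finishes the proof. $\blacksquare$

### C.4 Proof of Corollary 1

For (a), let the budget function be the trace of (9), and apply Theorems 2 and 3.

For (b), the square-root rule puts no noise on the new coordinate, so its value is unchanged. For the upper bounds, take our noises for budget $c/2$ and put the remaining variance on the new coordinate. This does not change $K$.

For the lower bounds, let $\Sigma_{11}$ be the block of a competing noise on the original coordinates. Its trace is at most $c$, and $(\Sigma^{-1})_{11}\succeq\Sigma_{11}^{-1}$. So the cost is at least that of $\Sigma_{11}$. The arguments in B.1 and C.1 use only that the covariance is determined by the past, so they apply to $\Sigma_{11}$ unchanged. $\blacksquare$
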